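# A SPEED LIMIT FOR PROBABILITY FLOWS BUILT FROM FOURIER RIDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random subspace descent approximates a probability flow by moving along a few ridge potentials per step. Its known guarantees are conditional: one hypothesis on the trajectory gives a geometric rate, and another gives $O(1/n)$. We show that $1/n$ is a barrier for population schemes built from Fourier ridges.

Suppose the target potential is superlinear with bounded Hessian, and each step draws a fixed number of fresh frequencies from an atomless law. With normalized ridges, a regularizer bounded below, and small steps, the objective $F_n$ (KL or squared Gaussian MMD) satisfies $\sum_n\sqrt{F_n/n}=\infty$ almost surely. This holds for every choice of Gram matrices and for *every* initial law with $0<F_0<\infty$. The proof rests on a uniqueness theorem for transport maps with almost periodic displacement.

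For a standard Gaussian target, we then allow arbitrary frequencies and coefficients, subject to an expected descent inequality. Over small smooth perturbations of the target, halving a KL divergence of at least $\varepsilon$ takes $1/\varepsilon$ steps in the worst case, up to logarithms, at any fixed number of ridges per step. Lowering this exponent requires order $\log(1/\varepsilon)$ ridges per step, and that order suffices given enough smoothness.

## 1 INTRODUCTION

Laplacian Adjusted Wasserstein Gradient Descent (LAWGD) decreases the KL divergence exponentially fast, at the price of inverting the Langevin generator (Chewi et al., 2020). Anonymous (2027), henceforth RSD, avoids the inversion by projecting onto a random span of ridge potentials, and treats kernel flows in the same way. The default potentials are random Fourier ridges (Rahimi & Recht, 2007).

Assuming a descent lemma, Theorem 4.3 of RSD gives two rates. The rate is geometric if the sampled span captures a fixed fraction of the dissipation, and $O(1/n)$ if a random-feature norm stays bounded. RSD verifies these hypotheses in examples with Poisson or linear profiles. This leaves open whether Fourier ridges can beat $1/n$ given a smoother initial law, a better sampling law, or another geometry.

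Our main idea is to examine the transport map far from the mass of the target. A sinusoidal velocity moves remote points as much as central ones. A descent method, however, must pay for each move out of the remaining objective, which barely sees remote points. Fast convergence therefore leaves too little motion to put the tails in place.

**Contributions.** We prove that sinusoidal steps with fresh atomless frequencies cannot reach a confining target along a path of finite length (Theorem 4.2). This gives an almost sure $1/n$ barrier for each initial law, for regularized projections with small steps (Theorem 4.3(a)). A version for exact LAWGD projections holds under the descent lemma, a positive continuous initial density, and conditions on the frequency law (Theorem 4.3(b)). For a Gaussian target and freely chosen frequencies, we prove worst-case lower and upper bounds that match up to logarithms at fixed width (Theorem 4.4).

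**Related work.** The closest precedent is linear. Berthier et al. (2020, Theorem 2) show that irregular features limit the rate of stochastic gradient descent on noiseless least squares, however regular the optimum is. Their setting has a single solution and additive updates. Here many maps send the initial law to the target, and composition creates new frequencies, so an early step need not be undone. Our uniqueness lemma addresses this difficulty.

For kernel flows, Duncan et al. (2023) and Korba et al. (2021) rule out uniform exponential decay near equilibrium. On the torus, Chizat et al. (2026) obtain local polynomial rates that improve with smoothness, and Stéphanovitch & Aamari (2026) prove nonlinear worst-case lower bounds driven by fine scales. Our first bound applies to each initial law separately. Our second comes from the tails, and its exponent does not improve with smoothness.

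The Gaussian lower bound uses an extrapolation inequality for sparse Fourier sums, of the kind studied by Erdélyi et al. (2020) and, on an interval, by Zhang (2026). We prove the version we need with the $\bar\partial$ interpolation method of Berndtsson & Ortega-Cerdà (1995). The upper bounds adapt Maurey's empirical method (Pisier, 1981; Barron, 1993).

## 2 BACKGROUND

Section 2.1 fixes notation for the flows, and Section 2.2 lists the facts we need about almost periodic functions.

### 2.1 Probability flows

Let $\pi\propto e^{-V}$ on $\mathbb R^d$ with $\|\nabla^2V\|\le\Lambda$. Let $\mathcal L=-\Delta+\nabla V\cdot\nabla$, and let $\|\cdot\|_\pi$ be the $L^2(\pi)$ norm. A potential $w$ sends a law $\mu$ to $\mu^+=(\mathrm{id}-\nabla w)_\#\mu$. We write $\ell_\mu(w)$ for the first-order decrease of the objective $F$ under this map.

For $F=\mathsf{KL}(\cdot\|\pi)$ we have $\ell_\mu(w)=\mathbb E_\mu[\mathcal Lw]$. If $\nabla w$ is bounded and $\|\nabla^2w\|_\infty\le\frac12$ in operator norm, a change of variables gives

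$$
\begin{aligned}
F(\mu^+)-F(\mu)&=\mathbb E_\mu\big[V(x-\nabla w)-V(x)-\log\det(I-\nabla^2w)\big]\\
&\le-\mathbb E_\mu[\mathcal Lw]+\mathbb E_\mu\big[\tfrac\Lambda2|\nabla w|^2+|\nabla^2w|_{\rm HS}^2\big].
\end{aligned}\tag{1}
$$

We also use the entropy inequality

$$\mathbb E_\mu\Phi\le\mathsf{KL}(\mu\|\pi)+\log\mathbb E_\pi e^{\Phi}.\tag{2}$$

### 2.2 Almost periodic functions

For an additive subgroup $G\subset\mathbb R^d$, let $AP(G)$ be the uniform closure of the span of $\{e^{i\omega\cdot x}:\omega\in G\}$. It is a closed algebra. Write $AP=AP(\mathbb R^d)$. Vectors and matrices belong to these spaces entrywise. The following facts are classical; see Shubin (1978) for almost periodic functions on $\mathbb R^d$.

* **Spectrum.** For $f\in AP$, the mean value of $fe^{-i\omega\cdot x}$ is nonzero only on a countable set $\operatorname{spec}f$. If $f\in AP(G)$, then $\operatorname{spec}f\subset G$. If $\operatorname{spec}f\subset\{0\}$, then $f$ is constant.
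* **Recurrence.** Given a vector-valued $f\in AP$, a point $x_0$, and $\delta>0$, there is $\rho$ such that every ball of radius $\rho$ contains an $x$ with $|f(x)-f(x_0)|\le\delta$.
* **Kronecker's theorem.** If $\omega_1,\dots,\omega_J$ are linearly independent over $\mathbb Z$, then $\tau\mapsto(e^{i\omega_j\cdot\tau})_{j\le J}$ has dense range in the $J$-torus.

## 3 FOURIER RIDGE SCHEMES

A *scheme of width $m$* starts from a deterministic law $\mu_0$ and iterates

$$\mu_{n+1}=(\mathrm{id}-\nabla w_n)_\#\mu_n,\qquad w_n\in\operatorname{span}\{\cos(\omega_{nj}\cdot x+\beta_{nj}):1\le j\le m\}.\tag{3}$$

We write $F_n=F(\mu_n)$ and measure the length of a step by $\|w\|_*=\|\nabla w\|_\infty+\|\nabla^2w\|_\infty$.

The frequencies are *fresh* if, given the past, $\omega_{n1},\dots,\omega_{nm}$ are i.i.d. from an atomless law $\nu_n$, which may depend on the past. The default law of RSD draws a uniform direction and a modulus from a finite set. It is atomless for $d\ge2$, as is its curvature-informed variant.

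**Regularized projection.** Take trial potentials $\varphi_{nj}$ proportional to the ridges in (3), with $\|\varphi_{nj}\|_*\le B$ for a constant $B$. No rescaling is needed when the frequencies are bounded. Set

$$w_n=\sum_ja_{nj}\varphi_{nj},\qquad a_n=\eta_n(G_n+\lambda_nI_m)^{-1}b_n,\qquad b_{nj}=\ell_{\mu_n}(\varphi_{nj}),\tag{4}$$

where $\lambda_n\ge\lambda>0$ and $G_n\succeq0$ is arbitrary. This is Algorithm 1 of RSD at the population level, refreshed at every step. The matrix $G_n$ may come from any geometry and may be estimated.

**Exact LAWGD projection.** Here $F$ is KL and $w_n=\eta u_n$, where $u_n$ is the projection of the full potential in the norm $\|\mathcal L\,\cdot\|_\pi$. The descent lemma assumed in RSD (Assumption 4.2 there) says that, for some $c>0$,

$$F_{n+1}\le F_n-c\,\|\mathcal Lw_n\|_\pi^2.\tag{5}$$

Our lower bounds use no other property of the projection.

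## 4 THEORY

We first treat random frequencies and a fixed initial law. We then treat arbitrary frequencies and the worst initial law in a smoothness class.

### 4.1 Setting

**Assumption 4.1.** *The potential $V$ is $C^2$, has bounded Hessian, and satisfies $V(x)/|x|\to\infty$ as $|x|\to\infty$.*

Convexity is not required. For example, finite Gaussian mixtures with a common covariance qualify.

### 4.2 A barrier for every initial law

**Theorem 4.2 (No path of finite length).** *Let Assumption 4.1 hold, let $\mu_0\ne\pi$, and let the frequencies be fresh. Almost surely, the following holds simultaneously for all choices of coefficients and phases in (3). Suppose that $\mu_0$ has a positive continuous density, or that $\|\nabla^2w_n\|_\infty<1$ for all $n$. If $\mu_n\to\pi$ weakly, then*

$$\sum_n\|w_n\|_*=\infty.$$

The coefficients may even depend on future draws. A path of finite length would produce a transport map whose displacement is almost periodic, with spectrum generated by the random frequencies. We show that at most one map with almost periodic displacement sends $\mu_0$ to $\pi$. Its spectrum is therefore deterministic, and the random frequencies miss it.

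**Theorem 4.3 (Almost sure rate barrier).** *Let Assumption 4.1 hold, let $0<F_0<\infty$, fix $m$, and let the frequencies be fresh.*

*(a) Let $F$ be KL or half the squared MMD of a Gaussian kernel. There is $\eta_0>0$ such that every regularized projection (4) with $0<\eta_n\le\eta_0$ has nonincreasing $F_n$ and*

$$\sum_{n\ge1}\sqrt{F_n/n}=\infty\qquad\text{almost surely.}$$

*In particular, almost surely $F_n$ is not $O\big(1/(n\log^{p}n)\big)$ for any $p>2$.*

*(b) Let $F$ be KL, let $\mathcal L$ have a spectral gap, let $\mu_0$ have a positive continuous density, and let (5) hold almost surely. Suppose there are constants $\omega_0,C_0>0$ and $\alpha\in(0,2]$ such that every $\nu_n$ satisfies*

$$\nu_n(|\omega|<\omega_0)=0,\qquad\int|\omega|^2d\nu_n\le C_0,\qquad\sup_z\nu_n(|\omega-z|\le t)\le C_0t^\alpha\quad(t>0).$$

*Then almost surely $\limsup_nn^{p}F_n=\infty$ for every $p>2/\alpha$.*

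*Both conclusions also hold with $\mathbb EF_n$ in place of $F_n$.*

Appendix A contains the proofs. The default law satisfies the conditions in (b) with $\alpha=\min(2,d-1)$. So for LAWGD with this law, and with $\pi$ and $\mu_0$ as in (b), the hypotheses of RSD's geometric rate can never hold when $d\ge2$. When $d\ge3$, no further condition on $\mu_0$ can improve the exponent of its $O(1/n)$ rate.

### 4.3 Arbitrary frequencies and the role of width

Theorem 4.3 is asymptotic and uses the randomness of the frequencies. We now give a finite-time bound that allows any frequencies.

Let $\pi=\mathcal N(0,I_d)$ and let $F$ be KL. Put $k=\lfloor d/2\rfloor+3$, fix an integer $s>k$, and define

$$\mathcal P_s=\Big\{(1+g)\pi:\ g\in C^s,\ \mathbb E_\pi g=0,\ \max_{|\iota|\le s}\|\partial^\iota g\|_\infty\le\delta\Big\},$$

where $\delta>0$ is a sufficiently small constant depending on $d$.

Fix $c\in(0,1]$, and call a scheme *admissible* if (5) holds in expectation at each step. Its frequencies, phases, and coefficients are otherwise arbitrary and may use full knowledge of $\mu_0$. The *halving time* is

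$$H_m(\varepsilon)=\sup_{\mu_0\in\mathcal P_s,\ F_0\ge\varepsilon}\ \min\big\{N:\text{some admissible $N$-step scheme of width $m$ has }\mathbb EF_N\le F_0/2\big\}.$$

A geometric rate corresponds to a bounded halving time, and a $1/n$ rate to a halving time of order $1/\varepsilon$. Define

$$\psi(\kappa)=\sqrt{1-4\kappa}-4\kappa\operatorname{artanh}\sqrt{1-4\kappa}\qquad(0<\kappa<\tfrac14),$$

and $\psi(\kappa)=0$ for $\kappa\ge\frac14$. Then $\psi>0$ on $(0,\frac14)$, and $\psi(\kappa)=1-O(\kappa\log(1/\kappa))$ as $\kappa\to0$.

**Theorem 4.4 (Width and halving time).** *Write $L=\log(1/\varepsilon)$. There is $C=C(d,s,\delta,c)$ such that, for all small $\varepsilon$:*

*(a) $H_m(\varepsilon)\ge L^{-C}\varepsilon^{-\psi(m/L)}$ for every $m\ge1$.*

*(b) $H_m(\varepsilon)\le H_1(\varepsilon)\le L^C\varepsilon^{-1}$ for every $m\ge1$.*

*(c) For fixed $\kappa>0$ and $m=\lfloor\kappa L\rfloor$, $H_m(\varepsilon)\le\varepsilon^{-3/(3+\kappa)-k/s-o(1)}$.*

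Appendices B and C contain the proofs. At fixed width, the halving time is $1/\varepsilon$ up to powers of $L$. It remains $\varepsilon^{-1+o(1)}$ whenever $m=o(L)$. At width $\kappa L$, its exponent can be made arbitrarily small by taking $\kappa$ and $s$ large.

The hard instances in (a) differ from $\pi$ in a single coordinate. They satisfy the hypotheses of Example 4.4 of RSD, so one marginal Poisson ridge per step halves their expected KL in $O(d)$ steps. The gap between $O(d)$ and $\varepsilon^{-1+o(1)}$ is thus due to the choice of profile.

## 5 CONCLUSION

Under the assumptions above, fresh Fourier ridges cannot give an exponent better than $1/n$ for regularized projections, whatever the initial law or geometry. For a Gaussian target, tuning the frequencies does not improve the worst-case exponent either, unless the width grows logarithmically with the accuracy.

Some questions remain open. Our upper bounds use schemes tailored to $\mu_0$, and they do not show that Algorithm 1 of RSD attains $1/n$. The exponents in Theorem 4.4(a) and (c) differ for $\kappa>0$. We have not treated finite particle systems.

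## 6 AI DISCLOSURE

The results and text of this paper were produced by an AI system. The proofs have not been independently checked.

## A PROOFS FOR SECTION 4.2

### A.1 Uniqueness of almost periodic transport

Let $\mathcal A$ be the set of $C^1$ maps $X=\mathrm{id}+A$ with $A,DA\in AP$.

**Lemma A.1.** *Let Assumption 4.1 hold, and let $\mu_0$ have a positive continuous density. At most one $X\in\mathcal A$ satisfies $X_\#\mu_0=\pi$.*

*Proof. Step 1: such a map is a diffeomorphism.* For every closed ball $K$, the area formula gives

$$\mu_0(K)\le\pi(X(K))\le C\int_K|\det DX|.$$

Shrinking $K$ to a point shows that $\det DX$ never vanishes. Since $A$ is bounded, $X$ is proper, so it is a diffeomorphism by Hadamard's theorem. If $X'=\mathrm{id}+A'$ is a second such map, the two change-of-variables formulas give

$$V(X(x))-V(X'(x))=\log\frac{|\det DX(x)|}{|\det DX'(x)|}\qquad\text{for all }x.\tag{6}$$

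*Step 2: a discrepancy recurs in the tails.* Suppose $v=A(x_0)-A'(x_0)\ne0$. Apply recurrence to $(A-A',\det DX,\det DX')$. There are $\rho$ and $C_1$ such that every ball of radius $\rho$ contains a point at which $|A-A'-v|\le|v|/2$ and the right side of (6) is at most $C_1$.

By superlinearity, $V(y)-j\,v\cdot y$ has a minimizer $y_j$, and $\nabla V(y_j)=jv$. Choose a point $x_j$ as above within distance $\rho$ of $y_j$. The segment from $X'(x_j)$ to $X(x_j)$ stays within a bounded distance of $y_j$, so $\nabla V=jv+O(1)$ on it. Hence the left side of (6) at $x_j$ is at least $j|v|^2/2-O(1)$. This is a contradiction for large $j$. $\square$

### A.2 Proof of Theorem 4.2

*Step 1: an event of probability one.* If $\mu_0$ has a positive continuous density and the map $X_*$ of Lemma A.1 exists, let $S=\{0\}\cup\operatorname{spec}(X_*-\mathrm{id})$. Otherwise let $S=\{0\}$. The set $S$ is countable and deterministic.

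Let $E$ be the event that no nontrivial finite integer combination of the $\omega_{nj}$ lies in $S$. Fix such a combination, and pick a frequency with nonzero coefficient from the last step involved. Conditionally on the past and the other frequencies of that step, its law is atomless. So the combination avoids $S$ almost surely. There are countably many combinations, and therefore $\mathbb P(E)=1$.

We work on $E$. The frequencies are then linearly independent over $\mathbb Z$, and the group $G$ they generate meets $S$ only at $0$. Suppose that $\mu_n\to\pi$ and $\sum_n\|w_n\|_*<\infty$.

*Step 2: the limit map.* Let $T_n=\mathrm{id}-\nabla w_n$ and $X_n=T_{n-1}\circ\dots\circ T_0=\mathrm{id}+A_n$. Then

$$A_{n+1}=A_n-\nabla w_n\circ X_n,\qquad DX_{n+1}=(I-\nabla^2w_n\circ X_n)\,DX_n.$$

If $A_n\in AP(G)$ and $\omega\in G$, then $e^{i\omega\cdot X_n}=e^{i\omega\cdot x}\exp(i\omega\cdot A_n)\in AP(G)$. By induction, $A_n$ and $DA_n$ lie in $AP(G)$.

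The recursions give $\|DX_n\|_\infty\le\exp(\sum_j\|w_j\|_*)$ and show that $A_n$ and $DA_n$ converge uniformly. The limit $X=\mathrm{id}+A$ lies in $\mathcal A$, has $A\in AP(G)$, and satisfies $X_\#\mu_0=\pi$.

If $\|\nabla^2w_n\|_\infty<1$ for all $n$, then $\det DX\ge\prod_n(1-\|\nabla^2w_n\|_\infty)^d>0$. In that case $X$ is a diffeomorphism, and $\mu_0=X^{-1}_\#\pi$ has a positive continuous density. So under either hypothesis, Lemma A.1 gives $X=X_*$. Thus $\operatorname{spec}A\subset G\cap S=\{0\}$, and $A$ is a constant vector $v$.

*Step 3: the limit is not a translation.* Since $\mu_0\ne\pi$, there is a first $n$ with $\nabla w_n\not\equiv0$. Write $X=Y\circ T_n$, where $Y=\mathrm{id}+A_Y$ is the limit of the later steps. As in Step 2, $A_Y\in AP(G')$, where $G'$ is generated by the frequencies drawn after step $n$. We have

$$-\nabla w_n(x)+A_Y\big(x-\nabla w_n(x)\big)=v\qquad\text{for all }x.\tag{7}$$

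The map $T_n$ is onto, being a bounded continuous perturbation of the identity. Since $X$ is injective, so is $Y$.

Fix $y$. Kronecker's theorem and a diagonal argument give points $\tau_l$ with $e^{i\omega\cdot\tau_l}\to e^{i\omega\cdot y}$ for each frequency of step $n$, and $e^{i\omega\cdot\tau_l}\to1$ for each later frequency. Then $\nabla w_n(\tau_l)\to\nabla w_n(y)$, and $A_Y(\cdot+\tau_l)\to A_Y$ uniformly.

Taking $x=\tau_l$ in (7) and passing to the limit gives $Y(-\nabla w_n(y))=v$. Since $y$ was arbitrary and $Y$ is injective, $\nabla w_n$ is constant. Its frequencies are nonzero, so it vanishes, which is a contradiction. $\square$

### A.3 Proof of Theorem 4.3

For both objectives, $F_n\to0$ implies $\mu_n\to\pi$ weakly. Let $\mathcal I_l=\{n:2^l\le n<2^{l+1}\}$.

*Part (a).* From (4),

$$\ell_{\mu_n}(w_n)=b_n\cdot a_n\ge(\lambda/\eta_0)|a_n|^2,\qquad|a_n|\le\eta_0|b_n|/\lambda,\qquad\|w_n\|_*\le B\sqrt m\,|a_n|.$$

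For KL, we have $|b_n|\le C(1+\mathbb E_{\mu_n}|x|)\le C(1+F_n)$, by (2) and superlinearity. If $F_n\le F_0$ and $\eta_0$ is small, then $\|\nabla^2w_n\|_\infty\le\frac12$, and (1) gives

$$F_{n+1}\le F_n-\ell_{\mu_n}(w_n)+C|a_n|^2.$$

For MMD, the feature map of the kernel and its first two derivatives are bounded. Hence $|b_n|\le C$, the same Hessian bound holds, and Taylor's theorem gives the same inequality.

For small $\eta_0$, induction therefore yields $F_{n+1}\le F_n-|a_n|^2$ and $\|\nabla^2w_n\|_\infty\le\frac12$ for all $n$. By Cauchy–Schwarz and monotonicity, for $l\ge1$,

$$\sum_{n\in\mathcal I_l}\|w_n\|_*\le C\sqrt{2^lF_{2^l}}\le2C\sum_{2^{l-1}<n\le2^l}\sqrt{F_n/n}.$$

If $\sum_n\sqrt{F_n/n}$ were finite, then $F_n\to0$ and the path would have finite length. Theorem 4.2 excludes this almost surely. The claim for $\mathbb EF_n$ follows from Jensen's inequality.

*Part (b).* Drop the index $n$ and write $\nabla w=\sum_\zeta c_\zeta e^{i\zeta\cdot x}$. Here $c_\zeta\in\mathbb C^d$, and $\zeta$ ranges over the $2m$ almost surely distinct points $\pm\omega_j$.

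Fix $\zeta$. For each $\zeta'\ne\zeta$, choose $h$ with $|h|\le1$ and $(\zeta-\zeta')\cdot h=\min(1,|\zeta-\zeta'|)$. The operator $f\mapsto f(\cdot+h)-e^{i\zeta'\cdot h}f$ annihilates $e^{i\zeta'\cdot x}$. It multiplies $e^{i\zeta\cdot x}$ by a factor of modulus at least $\frac12\min(1,|\zeta-\zeta'|)$. Apply all $2m-1$ operators to $\nabla w$ and integrate over the unit ball. This gives

$$|c_\zeta|\prod_{\zeta'\ne\zeta}\min(1,|\zeta-\zeta'|)\le C\|\nabla w\|_{L^2(|x|\le2m)}\le C\|\nabla w\|_\pi\le C\|\mathcal Lw\|_\pi,$$

where the last step uses the spectral gap. At least one of $|\omega_j\pm\omega_i|$ is at least $\omega_0$. Hence $\|w_n\|_*\le C\,\Gamma_n\|\mathcal Lw_n\|_\pi$, where

$$\Gamma_n=\sum_j(1+|\omega_{nj}|)\prod_{i\ne j}\big(1+|\omega_{nj}-\omega_{ni}|^{-1}+|\omega_{nj}+\omega_{ni}|^{-1}\big).$$

Given $p>2/\alpha$, choose $r\in(2/p,\alpha)$. The small-ball condition gives $\sup_z\int|\omega-z|^{-r}d\nu_n\le C$. Conditioning on the past and on $\omega_{nj}$, and then using the second moment bound, gives $\sup_n\mathbb E\Gamma_n^r<\infty$.

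By Markov's inequality and Borel–Cantelli, almost surely $\sum_{n\in\mathcal I_l}\Gamma_n^r\le l^22^l$ for all large $l$. Since $r\le2$, Cauchy–Schwarz and (5) give

$$\sum_{n\in\mathcal I_l}\|w_n\|_*\le C\,(l^22^l)^{1/r}F_{2^l}^{1/2}.$$

This is summable if $F_n=O(n^{-p})$, so by Theorem 4.2 that event has probability zero.

Finally, suppose $\mathbb EF_n=O(n^{-p})$ and take $p'\in(2/\alpha,p)$. Then $\sum_l2^{lp'}F_{2^l}<\infty$ almost surely. By monotonicity $F_n=O(n^{-p'})$, which we have just excluded. $\square$

## B PROOF OF THEOREM 4.4(a)

### B.1 Extrapolation of sparse Fourier sums

Let $I_M(r)=\int_0^r\sqrt{(x^2-4M)_+}\,dx$. The function $r^2/2-I_M(r)$ is nondecreasing, and direct integration gives $I_{2m}(\sqrt{2L})=L\,\psi(m/L)$.

**Lemma B.1.** *Let $P(x)=\sum_{j=1}^Mc_je^{i\xi_j\cdot x}$ with arbitrary $\xi_j\in\mathbb R^d$, and let $\pi=\mathcal N(0,I_d)$. Then*

$$|P(x)|^2\le(CM^4)^d\exp\big(|x|^2/2-I_M(|x|)\big)\,\|P\|_\pi^2$$

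*for an absolute constant $C$.*

We use two classical results.

* The map $g\mapsto\int g(x)e^{zx}\,\mathcal N(0,1)(dx)$ is a constant multiple of a unitary map from Gaussian $L^2$ onto the entire functions in $L^2(\mathbb C,e^{-2(\operatorname{Re}z)^2})$ (Bargmann, 1961).
* Suppose $\phi-|z|^2/a$ is subharmonic on $\mathbb C$ for some $a>0$, and $f\in L^2(e^{-\phi})$. Then $\bar\partial v=f$ has a solution with $\int|v|^2e^{-\phi}\le2a\int|f|^2e^{-\phi}$ (Hörmander, 1990, Lemma 4.4.1, with the weight regularized as in Theorem 4.4.2).

*Proof.* It suffices to treat $d=1$ and $x=r\ge0$. For general $d$, rotate $x$ to $|x|e_1$ and apply this case to each coordinate in turn.

*Step 1: parameters.* If $r\le2\sqrt M$, set $t=\sqrt M$ and $E_0=e^{r^2/2}$. Otherwise let $t\le\sqrt M$ be the smaller root of $t^2-rt+M=0$, and set $E_0=e^{2rt-2t^2}$. In both cases,

$$|e^{rz}|^2e^{-2(\operatorname{Re}z)^2}\le E_0\qquad\text{whenever }\operatorname{Re}z\le t.$$

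Set $E_1=(M/t^2)^Me^{t^2-M}\ge1$. Then $\log(E_0E_1)=r^2/2-I_M(r)$. Indeed, the two sides agree for $r\le2\sqrt M$, and beyond that point both have derivative $2t$ in $r$.

*Step 2: weight and cutoff.* Let $a=M+1$. Define $\vartheta(y)=\log(y/a)+1-y/a$ for $y\le a$, and $\vartheta(y)=0$ for $y\ge a$. The function $\vartheta$ is nonpositive and nondecreasing, and $\vartheta(|z|^2)+|z|^2/a$ is subharmonic. Put

$$\phi(z)=2(\operatorname{Re}z)^2+\sum_j\vartheta(|z-i\xi_j|^2).$$

Since $2(\operatorname{Re}z)^2-|z|^2$ is harmonic, $\phi-|z|^2/a$ is subharmonic.

Let $t'=tM/a$. Let $\chi$ be the piecewise linear function of $\min_j|z-i\xi_j|$ that equals $1$ up to $t'$ and $0$ from $t$ on. Its support has area at most $4Mt^2$ and lies in $\{\operatorname{Re}z\le t\}$, and $|\bar\partial\chi|\le a/t$. On the support of $\bar\partial\chi$,

$$\exp\Big(-\sum_j\vartheta(|z-i\xi_j|^2)\Big)\le e^{-M\vartheta(t'^2)}\le(a/M)^{3M}E_1\le e^3E_1.$$

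*Step 3: interpolation.* Solve $\bar\partial v=e^{rz}\bar\partial\chi$ with $\int|v|^2e^{-\phi}\le CM^4E_0E_1$. Near each $i\xi_j$, the function $v$ is holomorphic and $e^{-\phi}$ is not integrable. Hence $v(i\xi_j)=0$.

The entire function $\chi e^{rz}-v$ thus equals $e^{i\xi_jr}$ at $i\xi_j$. Because $\vartheta\le0$, its squared norm in $L^2(e^{-2(\operatorname{Re}z)^2})$ is at most $CM^4E_0E_1$. It is therefore the transform of some $g$ with $\|g\|_\pi^2\le CM^4E_0E_1$. Then $P(r)=\int Pg\,d\pi$, and Cauchy–Schwarz finishes the proof. $\square$

### B.2 The hard instance

We may assume $m\le L/4$, since otherwise the claim follows from $H_m\ge1$.

*Step 1: excess mass in a far half-space.* Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For large $r$, set $b=r^{-s-1}$, $p=\pi(x_1>r)$, and

$$g(x)=b\,\big(\zeta(r(x_1-r))-\mathbb E_\pi\zeta(r(x_1-r))\big).$$

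The derivatives of $g$ through order $s$ are $O(1/r)$, so $\mu_0=(1+g)\pi\in\mathcal P_s$. Since $\pi(x_1>r\pm1/r)\asymp p$, we have $F_0\asymp\|g\|_\pi^2\asymp b^2p$. By continuity, we can choose $r$ so that $F_0=\varepsilon$. Then $r\le\sqrt{2L}$, and $r\to\infty$ as $\varepsilon\to0$.

*Step 2: small displacements do not halve the divergence.* Let $h=b/r^2$ and $R^2=2L+(d+2)\log L$, so that $\pi(|x|>R)\le\varepsilon$. Suppose the composed map $X_N$ moves every point of $\{|x|\le R\}$ by at most $h$.

Take $\Phi=\log(1+g)$ in (2). Since $\mathbb E_\pi e^\Phi=1$ and $\mathbb E_{\mu_0}\Phi=F_0$,

$$F_0-F_N\le\mathbb E_{\mu_0}\big[\Phi(x)-\Phi(X_N(x))\big].$$

The function $\Phi$ has Lipschitz constant $O(br)$ and oscillation $O(b)$. For $|x|\le R$, the integrand vanishes unless $x_1\ge r-h$. Hence, for small $\varepsilon$,

$$F_0-F_N\le Cbrhp+Cb\varepsilon\le CF_0/r\le F_0/4.$$

*Step 3: descent limits the displacement.* Apply Lemma B.1 with $M=2m$ to each component of $\nabla w_n$. This gives

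$$\sup_{|x|\le R+h}|\nabla w_n(x)|\le K\|\nabla w_n\|_\pi\le K\|\mathcal Lw_n\|_\pi,\qquad K^2=L^C\varepsilon^{-1+\psi(m/L)}.$$

By induction on $n$, the supposition of Step 2 holds whenever $K\sum_{n<N}\|\mathcal Lw_n\|_\pi\le h$. Admissibility, telescoping, and Cauchy–Schwarz give

$$\mathbb E\sum_{n<N}\|\mathcal Lw_n\|_\pi\le\sqrt{N\varepsilon/c}.$$

If $N\le ch^2/(16K^2\varepsilon)$, Markov's inequality shows that Step 2 applies with probability at least $3/4$. Then $\mathbb EF_N\ge\frac9{16}F_0>F_0/2$. Since $h\ge L^{-C}$, this proves (a). $\square$

## C PROOF OF THEOREM 4.4(b) AND (c)

Let $\mu_0=(1+g)\pi\in\mathcal P_s$ with $F_0\ge\varepsilon$, and put $\sigma=\|g\|_\pi\le1$. For small $\delta$, we have $\varepsilon\le F_0\le0.6\,\sigma^2$.

Let $u=\mathcal L^{-1}g=\int_0^\infty P_tg\,dt$, where $P_t$ is the Ornstein–Uhlenbeck semigroup. Since $\partial^\iota P_t=e^{-|\iota|t}P_t\partial^\iota$, we have $|\partial^\iota u|\le\delta$ for $1\le|\iota|\le s$. As $u$ is centered, $|u(x)|\le C\delta(1+|x|)$. The spectral gap gives $\|u\|_\pi\le\|\nabla u\|_\pi\le\sigma$.

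Fix a smooth $\chi$ supported in $(-1,1)^d$ whose integer translates sum to one. Set

$$R=\sqrt{3L},\qquad\mathcal Q=\{q\in\mathbb Z^d:|q|\le R+\sqrt d\},\qquad u_q=u\,\chi(\cdot-q),\qquad\tilde u=\sum_{q\in\mathcal Q}u_q.$$

Then $\tilde u=u$ on $\{|x|\le R\}$, and $|\nabla\tilde u|+|\mathcal L\tilde u|\le C\delta L$ everywhere, with $C$ depending only on $d$.

For a potential $W$, write $\Phi_W=|\nabla W|^2+|\nabla^2W|_{\rm HS}^2$. Bochner's identity gives $\|\mathcal LW\|_\pi^2=\mathbb E_\pi\Phi_W$.

### C.1 Descent from an unbiased sparse potential

**Lemma C.1.** *Let $W$ be a random sum of at most $m$ Fourier ridges with $\mathbb E\nabla W=\nabla\tilde u$ and $\mathbb E\nabla^2W=\nabla^2\tilde u$. Suppose that, for some $K\ge1$, almost surely $\|\Phi_W\|_\infty\le K^2$ and $\mathbb E_\pi\Phi_W\le K^2\sigma^2$. Then an admissible scheme of width $m$ reaches $\mathbb EF_N\le F_0/2$ with $N\le CK^2$.*

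*Proof.* Constants in this proof depend only on $d$.

*Step 1: changing the measure.* Let $\mu$ have divergence $F$ from $\pi$. For small $\varepsilon$ we have $\pi(|x|>R)\le\varepsilon^{5/4}$. Applying (2) to $\frac L4\mathbf 1_{|x|>R}$ gives $\mu(|x|>R)\le4(F+\varepsilon)/L$. For $|\Phi|\le1$, (2) also gives

$$\mathbb E_\mu\Phi\le F+\mathbb E_\pi\Phi+\mathbb E_\pi\Phi^2.$$

Apply this to $\Phi_W/K^2$ and to $\nabla g\cdot\nabla u/(\delta\sqrt d)$. The second function is bounded in modulus by $|\nabla u|\le1$, and $\mathbb E_\pi[\nabla g\cdot\nabla u]=\sigma^2$. Using the tail bound to replace $u$ by $\tilde u$, we obtain

$$
\begin{aligned}
\mathbb E_\mu\Phi_W&\le K^2(F+2\sigma^2),\\
\mathbb E_\mu[\nabla g\cdot\nabla\tilde u]&\le\sigma^2+C\delta(F+\sigma^2),\\
\mathbb E_\mu[\mathcal L\tilde u]&\ge\mathbb E_\mu g-C\delta(F+\sigma^2).
\end{aligned}\tag{8}
$$

*Step 2: the scheme.* Take $N=\lceil C_1K^2\rceil$, $\eta=1/(2N)$, and $w_n=\eta W_n$, where the $W_n$ are independent copies of $W$. Put $f_n=\mathbb EF_n$ and $y_n=\mathbb E\,\mathbb E_{\mu_n}g$, so that $y_0=\sigma^2$.

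Suppose $f_n\le\sigma^2$. For $\delta$ small and $C_1$ large, Taylor's theorem for $g$, together with (1) and (8), gives

$$
\begin{aligned}
y_{n+1}&\ge y_n-\eta\sigma^2(1+C\delta+C\eta K^2)\ge y_n-1.1\,\eta\sigma^2,\\
f_{n+1}&\le f_n-\eta y_n+\eta\sigma^2(C\delta+3\eta K^2)\le f_n-\eta\,(y_n-0.05\,\sigma^2).
\end{aligned}
$$

By induction, for all $n<N$ we have $f_n\le\sigma^2$ and $y_n\ge(1-1.1\,n\eta)\sigma^2\ge0.45\,\sigma^2$. Hence

$$f_n-f_{n+1}\ge0.4\,\eta\sigma^2\ge\eta^2K^2\sigma^2\ge\mathbb E\|\mathcal Lw_n\|_\pi^2,$$

so the scheme is admissible. Summing over $n$ gives $F_0-f_N\ge(0.95/2-1.1/8)\,\sigma^2>0.3\,\sigma^2\ge F_0/2$. $\square$

### C.2 Constructing the sparse potential

Let $J=0$ for part (b), and $J=\lfloor(m-1)/2\rfloor$ for part (c). In part (c), constants may depend on $\kappa$. Set $\rho=\sqrt{6L}$ and $e_q=q/|q|$, with $e_0$ any unit vector. Define the envelopes

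$$B_q(x)=\cos^{2J}\big((e_q\cdot x-|q|)/\rho\big).$$

*Step 1: an unbiased estimator.* On the support of $u_q$, we have $|e_q\cdot x-|q||\le\sqrt d$. Since $J/\rho^2$ is bounded, $1/B_q$ and its derivatives through order $k$ are bounded there, uniformly in $\varepsilon$ and $q$. Fourier inversion gives

$$\frac{u_q(x)}{B_q(x)}=\int a_q(\omega)\cos(\omega\cdot x+\beta_q(\omega))\,d\omega,\qquad a_q\ge0,$$

where the left side is extended by zero. Since $k-2>d/2$,

$$Z_q:=\int(1+|\omega|^2)\,a_q(\omega)\,d\omega\le C\|u_q\|_{H^k}\le CR.$$

Draw $q$ uniformly from $\mathcal Q$, draw $\omega$ with density $(1+|\omega|^2)a_q/Z_q$, and set

$$W(x)=\frac{|\mathcal Q|\,Z_q}{1+|\omega|^2}\,B_q(x)\cos(\omega\cdot x+\beta_q(\omega)),$$

with $W=0$ if $Z_q=0$. Expanding $B_q$ shows that $W$ is a sum of at most $2J+1$ Fourier ridges. Moreover $\|\Phi_W\|_\infty\le L^C$, and $\mathbb EW=\tilde u$ together with its first two derivatives.

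For $J=0$, Lemma C.1 applies with $K^2=L^C/\varepsilon$. This proves (b).

*Step 2: the envelope lowers the cost.* In part (c), put $A=(4J-4)/\rho^2$ and $\theta=A/(1+A)$. As $\varepsilon\to0$, we have $A\to\kappa/3$ and $1-\theta\to3/(3+\kappa)$. With $y=e_q\cdot x-|q|$,

$$\Phi_W\le L^CZ_q^2\cos^{4J-4}(y/\rho).$$

For $|y|\le\frac32\rho$, the last factor is at most $e^{-Ay^2/2}$, whose $\pi$-mean is at most $e^{-\theta|q|^2/2}$. For small $\varepsilon$ we have $\frac32\rho\ge2|q|$, so the remaining region has $\pi$-measure at most $2e^{-|q|^2/2}$. Therefore

$$\mathbb E_\pi\Phi_W\le L^CZ_q^2\,e^{-\theta|q|^2/2}.\tag{9}$$

*Step 3: the size of $Z_q$.* Let $t_q=\min(1,\sigma^2e^{|q|^2/2})$, which lies in $[\varepsilon,1]$. On the support of $u_q$, the Gaussian density is at least $e^{-|q|^2/2-O(\sqrt L)}$. Together with $\|u\|_\pi\le\sigma$ and $\|u_q\|_{H^s}\le CR$, this gives $\|u_q\|_{L^2(dx)}^2\le\varepsilon^{-o(1)}t_q$. Sobolev interpolation then yields

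$$Z_q^2\le\varepsilon^{-o(1)}t_q^{1-k/s}\le\varepsilon^{-k/s-o(1)}t_q^{\theta}\le\varepsilon^{-k/s-o(1)}\sigma^{2\theta}e^{\theta|q|^2/2}.$$

Substituting into (9) and using $\sigma^2\ge\varepsilon$ gives

$$\mathbb E_\pi\Phi_W\le\varepsilon^{-(1-\theta)-k/s-o(1)}\,\sigma^2,$$

uniformly in $q$, $\omega$, and $\mu_0$. Lemma C.1 now applies with $K^2=\varepsilon^{-3/(3+\kappa)-k/s-o(1)}$, which proves (c). $\square$
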